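# Online Facility Location with One Noisy Bit per Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information predictions must carry to help in online facility location (OFL). In the model of Jiang et al. (2022), each of the $n$ demand points comes with a predicted facility. We hide this prediction and allow only yes/no questions about it. Each answer is independently correct with probability $1/2+\varepsilon$, and the adversary is oblivious.

In Euclidean space of fixed dimension and for fixed $\varepsilon$, one comparison per demand point gives competitive ratio $O(\log^* n)$ when the hidden predictions are perfect, for arbitrary opening costs. This is optimal even with a noiseless bit about the entire input. The ratio degrades smoothly with the prediction error and is always $O(\log n/\log\log n)$.

For perfect predictions and general yes/no questions, we determine the optimal ratio up to an absolute constant for every finite metric, opening cost function, known horizon, number of questions and noise level. A polynomial-time algorithm attains it. For example, with one question per demand point and fixed $\varepsilon$, the worst-case ratio over metrics with polynomially many facilities is $\Theta(\log\log n/\log\log\log n)$.

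## 1 Introduction

An instance of online facility location (OFL) has a metric space $(\mathcal X,d)$, a set $\mathcal D\subseteq\mathcal X$ of possible demand points, a finite set $\mathcal F\subseteq\mathcal X$ of facilities, and opening costs $w:\mathcal F\to\mathbb R_{>0}$. These are known in advance. Demand points $x_1,\dots,x_n\in\mathcal D$ then arrive in order. Each must be connected at once to an open facility $g_i$, and no decision can be undone. If $F$ is the final set of open facilities, the cost is
$$\sum_{f\in F}w(f)+\sum_{i=1}^n d(x_i,g_i).$$

The optimal competitive ratio is $\Theta(\log n/\log\log n)$ (Meyerson, 2001; Fotakis, 2008). Jiang et al. (2022) asked whether natural predictions can overcome this barrier. They supply with $x_i$ a prediction $p_i\in\mathcal F$ of the facility $f_i^{\mathrm{opt}}$ that serves $x_i$ in an optimal solution. With $\eta_\infty:=\max_i d(p_i,f_i^{\mathrm{opt}})$, their ratio is $O(\min\{\log n,\max\{1,\log\frac{n\eta_\infty}{\mathrm{OPT}}\}\})$. They also show that, for unit opening costs, the barrier survives an error as small as $n^{-0.99}$. A useful prediction thus appears to need about $\log n$ correct binary digits.

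We ask how much of this information the algorithm has to receive. In our model the pairs $(x_i,p_i)$ are fixed in advance, but $p_i$ is hidden. When $x_i$ arrives, the algorithm may ask $q\ge1$ questions of the form "is $p_i$ in the set $A$?". Each answer is independently correct with a known probability $1/2+\varepsilon$, where $0<\varepsilon\le1/2$. We call
$$\beta:=q\varepsilon^2$$
the *rate*. In Euclidean space, a *comparison* is the special question "which of these two points of the space is closer to $p_i$?".

### 1.1 Our Results

Logarithms are in base 2, and $\log^*z$ is the number of times $\log$ must be applied to $z$ to reach a value at most 1. We write $\ell(z):=\log z/\log\log z$ for $z\ge16$, and $\ell(z):=2$ otherwise.

Our first result is that, in fixed dimension, one noisy comparison is almost as useful as the whole prediction.

**Theorem 1.1.** *Fix $D$ and $\varepsilon$. For OFL in $\mathbb R^D$ with arbitrary opening costs, there is a randomized algorithm that asks one comparison per demand point and has competitive ratio*
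$$O\Big(\log^*n+\ell\big(\min\{n,\tfrac{n\eta_\infty}{\mathrm{OPT}}\}\big)\Big).$$
*It knows neither $n$ nor $\eta_\infty$, and it remains $O(\ell(n))$-competitive if the answers are adversarial. The hidden constants depend only on $D$ and $\varepsilon$.*

So in fixed dimension the guarantee of Jiang et al. survives, up to an additive $O(\log^*n)$, when each prediction is replaced by one bit that is right 51% of the time. Our constant is exponential in $D$.

Our second result gives the value of any rate on any finite metric. It uses a combinatorial parameter $H=H(\mathcal D,\mathcal F,d,w,n,\beta)$, the *hiding depth* (Definition 2.2). Roughly, $H$ is the number of successive times that an adversary can hide a facility among more places than the answers so far can distinguish.

**Theorem 1.2.** *Let $\mathcal D$ and $\mathcal F$ be finite, and consider sequences of at most $n$ demand points, where $n$ is known. For every metric, all opening costs, and all $q$ and $\varepsilon$, the following hold with absolute constants.*

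*(a) There is a randomized algorithm with expected cost at most*
$$O(H)\cdot\Big(w(\{p_1,p_2,\dots\})+\sum_i d(x_i,p_i)\Big).$$
*In particular, it is $O(H)$-competitive when the predictions are perfect. It is $O(\ell(n))$-competitive for arbitrary answers, and it runs in time polynomial in $|\mathcal D|$, $|\mathcal F|$, $n$ and $q$.*

*(b) Every randomized algorithm has competitive ratio $\Omega(H)$. This holds even if its $q$ noisy questions per demand point are arbitrary yes/no questions about the entire input.*

Evaluating $H$ gives explicit tradeoffs. We write $z_+:=\max\{z,0\}$.

**Corollary 1.3.** *In the setting of Theorem 1.2 with perfect predictions, the worst-case optimal competitive ratio is as follows.*

*(a) Over instances in $\mathbb R^D$, with $b:=\beta/D$ and absolute constants, it is*
$$\Theta\Big((\log^*n-\log^*b)_++\ell(\min\{n,1/b\})\Big).$$

*(b) Over all metrics with at most $N$ facilities, for fixed $q$ and $\varepsilon$, it is $\Theta(\ell(\min\{n,\log N\}))$.*

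*Both lower bounds hold with unit opening costs.*

Part (a) shows that the $\log^*n$ term in Theorem 1.1 is necessary, already on the line and without noise. No fixed number of bits per demand point gives a constant ratio. On the other hand, for fixed $D$ and $\varepsilon$, a constant ratio is possible with $\log\log\log n$ bits, or with any other fixed iterate of the logarithm. As $b\to0$, the formula returns to the classical $\Theta(\log n/\log\log n)$.

**Imperfect predictions in general metrics.** Theorem 1.2(a) compares with the cost of following the predictions. It does not give the additive dependence on $\eta_\infty$ of Theorem 1.1. However, the predictor may itself run any algorithm, such as that of Jiang et al., and take $p_i$ to be the facility to which that algorithm connects $x_i$. Any guarantee for OFL can therefore be delivered at rate $\beta$, at the loss of a factor $O(H)$.

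### 1.2 Technical Overview

Consider one optimal facility of unit cost on the line, and suppose that our nearest open facility is at distance about $1/t$ from it. We can connect $t$ more demand points before their cost matches that of a new facility. Their answers locate the optimal facility to within $2^{-\Omega(t)}$. After we open a facility there, we can wait for $2^{\Omega(t)}$ demand points, and so on. This takes $O(\log^*n)$ rounds.

Our algorithm accordingly uses the coin of Meyerson's algorithm to start a *search*, which opens facilities only after it has collected enough answers.

**Mixed answers.** The algorithm does not know the optimal clustering, so the demand points in one search may answer about different facilities. A packing argument bounds the number of searches in which these facilities are spread out. In the remaining searches they form tight groups, and the groups form a laminar family. We run this argument separately for each opening cost $c$. It involves only optimal facilities of cost at least $c$, so the charges form a geometric series.

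**General metrics.** We give each ball a rank and a short list of facilities. Opening the list member nearest to the optimal facility forces the rank to drop. Random sign questions identify that member.

Here even a tight group is a difficulty, because its $k$ facilities may have different nearest members. This divides the usable rate by $\operatorname{poly}(k)$, and $k$ is unknown. We decode at all rates simultaneously. The lower rate increases the ranks only by a factor $O(\log k)$, which the $k$ facilities can pay for.

### 1.3 Related Work

For uniform costs and fully revealed predictions, Fotakis et al. (2025) give tight bounds in terms of the total prediction error. Other models provide several predicted solutions (Almanza et al., 2021; Anand et al., 2022; Lattanzi et al., 2026), a predicted demand set (Azar et al., 2022), predictions that are correct with small probability (Gupta et al., 2022), or a sample of the input (Argue et al., 2022; Hebbar et al., 2026). All of these reveal whole points of the metric. We know of no earlier bounds for OFL in terms of the number of bits per demand point.

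Without noise, our lower bound applies to the per-request advice model of Emek et al. (2011). It relies on the bits arriving with the demand points, and does not apply to an advice tape that can be read in advance. For other online problems, there is work on untrusted advice (Angelopoulos et al., 2020), erroneous answers to queries (Angelopoulos and Kamali, 2023), and one-bit predictions (Antoniadis et al., 2023). Raychaudhury et al. (2026) study offline clustering from noisy comparisons.

Several of our tools are classical. The Euclidean search is the probabilistic bisection of Horstein (1963), and counting its queries near the target follows Ben-Or and Hassidim (2008) and Gretta and Price (2024). The ranks combine the Vitali covering procedure with the idea behind the optimal learning algorithm of Littlestone (1988). The sign questions resemble CountSketch (Charikar et al., 2002). The phases in our lower bound, and the balancing that saves a factor $\log\log n$, come from Fotakis (2008).

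## 2 Preliminaries

We round each opening cost down to a power of 2, which changes all costs by a factor of at most 2. Let $B(y,R)$ be the closed ball of radius $R$ around $y$, and let $d(x,\emptyset):=\infty$.

**Definition 2.1 (Cells).** A *cell* is a pair $C=(y,R)$, where $y\in\mathcal D$, $R$ is an integer power of 2, and $B(y,R)$ contains a facility.

- Its *price* $c(C)$ is the least opening cost in $B(y,R)$.
- Its *length* is $t(C):=c(C)/R$. It is *feasible* if $1\le t(C)\le n$.
- Its facility $s(C)$ is a nearest facility to $y$ among those of cost at most $c(C)$. This facility lies in $B(y,R)$.

Two cells $(y,R)$ and $(y',R')$ are *separated* if $d(y,y')>R+R'$. Given $m\ge2$, we write $(y',R')\prec(y,R)$ if the two cells have equal prices and $d(y,y')+R'\le R/m$.

The relation $\prec$ is transitive, and $C'\prec C$ implies $t(C')\ge m\,t(C)$. If $C'\prec C$, then every cell separated from $C$ is separated from $C'$.

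**Definition 2.2 (Hiding depth).** Let $M_\gamma(C):=2^{2+16\gamma t(C)}$. An *$(m,\gamma)$-tree* of height $h$ is a rooted tree of feasible cells with all leaves at depth $h$, in which every internal cell $C$ has at least $M_\gamma(C)$ children. The children must be pairwise separated, and each child $C'$ must satisfy $C'\prec C$. The *hiding depth* $H$ is the largest integer $m\ge2$ for which an $(m,\beta)$-tree of height $m$ exists. If there is none, then $H:=1$.

Lengths grow by a factor of at least $m$ at each level. Hence $H^H\le n$ and $H=O(\ell(n))$.

## 3 Our Algorithm: Search-augmented Meyerson

Both upper bounds use Algorithm 1. It takes a power of two $m\ge16$ and a subroutine Locate. Each search runs its own copy of Locate, which questions the demand points given to that search. For a search of price $c$, it returns at most four facilities, each of cost at most $c$.

**Algorithm 1 (Search-augmented Meyerson).** Initially $F=\emptyset$ and no search is active. When $x$ arrives, do the following.

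1. If some active search, with cell $C=(y,R)$, has $d(x,y)\le R/m$:
   - Give $x$ to the oldest such search, and connect $x$ to its nearest open facility.
   - If that search has now received $t(C)$ demand points, it *completes* and is no longer active. Open $s(C)$ and the facilities returned by Locate.
2. Otherwise:
   - Let $a(x):=\min_{f\in\mathcal F}(d(x,f)+w(f))$. If $d(x,F)>2a(x)$, open a minimizer.
   - Connect $x$ to its nearest open facility.
   - If $d(x,F)>0$, let $R$ be the power of 2 with $8R\le d(x,F)<16R$. If $C=(x,R)$ is a cell, start a search with cell $C$ with probability $R/c(C)$.

In the last step, $8R\le2a(x)\le2(R+c(C))$. So the probability is well defined, and $t(C)$ is an integer that is at least 4.

For a search $e$, we write $C,y,R,c,t$ for its cell, center, radius, price and length, and we put $\rho:=R/m$. Primed letters refer to a search $e'$. We will often use that $d(y,F)\ge8R$ when $e$ starts.

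**Algorithm analysis.** Fix a reference solution that opens $S$ and connects $x_i$ to $f_i\in S$. Let $\operatorname{cost}(S):=w(S)+\sum_i d(x_i,f_i)$ and $S_c:=\{f\in S:w(f)\ge c\}$. Summing over powers of 2 gives
$$\sum_c c\,|S_c|\le2w(S).\tag{1}$$
We also fix $\mu\ge16m$ and $\theta\in(0,1)$, which appear only in the analysis.

**Definition 3.1 (Types of searches).** For a search $e$, let $f_e$ be the reference facility of the demand point that started it, and let $K:=S\cap B(y,2\rho)$. Note that $K\subseteq S_c$. A demand point given to $e$ is *local* if its reference facility is in $K$, and *foreign* otherwise. The search is

- *anchored* if $d(y,f_e)\le R/\mu$ and $R>\operatorname{cost}(S)/n$;
- *clean* if it is anchored and $K\subseteq B(f_e,\rho/8)$;
- *good* if it is clean, it completes, and at most $\theta t$ of its demand points are foreign.

A *run* consists of all clean searches with the same price and the same set $K$, ordered by starting time. The *successor* of a search is the next search in its run, if there is one.

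The demand points that a search will receive are determined when it starts. Indeed, the input is fixed, younger searches never take priority, and completion depends only on counting. So whether a search is good is also determined when it starts. Conditioned on the history up to that time, the coins and the noise used by its copy of Locate are fresh.

The next two lemmas hold for every choice of Locate.

**Lemma 3.2.** *In every execution and for every price $c$, the following hold.*

*(a) Let $e,e'$ be clean searches of price $c$, where $e'$ starts later and $K\cap K'\ne\emptyset$. Then $e$ completes before $e'$ starts, $C'\prec C$, and $K'\subseteq K$.*

*(b) If moreover $K'=K$, then $R'\le R/\mu$.*

*(c) There are at most $2|S_c|$ runs of price $c$.*

*(d) At most $14|S_c|$ anchored searches of price $c$ are not clean.*

**Lemma 3.3.** *Suppose that each good search has an event, called success, whose probability given the history at its start is at least $\pi>0$. Let $N_c$ be the number of successful searches of price $c$ that have a successor. Then*
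$$\mathbb E[\mathrm{ALG}]\le O\Big(\mu+\frac m\theta+\frac1\pi\Big)\operatorname{cost}(S)+O\Big(\frac1\pi\Big)\sum_c c\,\mathbb E[N_c].$$

Before proving the lemmas, we derive the robustness guarantee from them.

**Corollary 3.4.** *For arbitrary answers, Algorithm 1 is $O(m+\ell(n))$-competitive.*

*Proof.* Let $S$ be optimal, let $\theta=1/2$ and $\mu=\max\{16m,\ell(n)\}$, and declare every good search successful. A search with a successor completes, so its length is at most $n$. By Lemma 3.2(b) and (c), $N_c\le2|S_c|(1+\log_\mu n)=O(\ell(n))|S_c|$. Apply Lemma 3.3 and (1). ∎

### 3.1 Proof of Lemma 3.2

First consider any two searches $e,e'$ of price $c$, where $e'$ starts later and $d(y,y')\le\rho$. Then $e$ completed before $e'$ started, since otherwise $y'$ would have been handled in step 1. So $s(C)$ was open, and
$$8R'\le d(y',s(C))\le d(y,y')+d(y,s(C'))\le2d(y,y')+R'.$$
Thus
$$d(y,y')\le\rho\quad\Longrightarrow\quad 7R'\le2d(y,y').\tag{2}$$

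**Part (a).** For a clean search, $K$ has diameter at most $\rho/4$ and lies within distance $3\rho/16$ of $y$. Hence $d(y,y')\le3(\rho+\rho')/16\le R+R'$. A facility within distance $16R$ of $y$ was open when $e$ started, so $8R'\le d(y,y')+16R$. This gives $7R'\le17R$, and so $R'\le2R$ because radii are powers of 2.

It follows that $d(y,y')\le9\rho/16$. Therefore $e$ completes before $e'$ starts, and (2) gives $d(y,y')+R'\le\frac97\cdot\frac9{16}\rho\le\rho$. This says that $C'\prec C$. Finally, $K'$ meets $K$ and has diameter at most $\rho'/4\le\rho/4$. So $K'\subseteq S\cap B(y,2\rho)=K$.

**Part (b).** Now $f_e\in K'$, so $d(y,y')\le R/\mu+3\rho'/16\le R/\mu+R'/2$. By (2), $6R'\le2R/\mu$.

**Part (c).** By (a), the sets $K$ of the clean searches of price $c$ form a laminar family of nonempty subsets of $S_c$. Such a family has at most $2|S_c|$ members.

**Part (d).** Let $P(r)$ be the largest size of a subset of $S_c$ whose pairwise distances exceed $r$. Fix $\rho$, and consider the anchored searches of price $c$ with this value of $\rho$ that are not clean. By (2), their centers are more than $\rho$ apart. So their facilities $f_e$ are more than $7\rho/8$ apart. Each of them has a facility $g_e\in K$ with $d(g_e,f_e)>\rho/8$.

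Let $Z\subseteq S_c$ attain $P(8\rho)$, and split these searches into two kinds.

- Suppose $d(f_e,Z)>\rho/16$. We can add all these facilities $f_e$ to $Z$ and keep the pairwise distances above $\rho/16$.
- Suppose $d(f_e,z_e)\le\rho/16$ for some $z_e\in Z$. The points $z_e$ are distinct, and $\rho/16<d(g_e,z_e)\le17\rho/8$. So we can add all these facilities $g_e$ to $Z$ and keep the pairwise distances above $\rho/16$.

There are therefore at most $2(P(\rho/16)-P(8\rho))$ such searches. The sum over all powers of two $\rho$ telescopes to at most $14|S_c|$. ∎

### 3.2 Proof of Lemma 3.3

**Openings in step 2.** Such an opening costs at most $a(x)$. Let $f$ be the reference facility of $x$. If $d(x,f)\ge a(x)/4$, we charge the opening to $4d(x,f)$.

Otherwise $a(x)\le\frac43w(f)$. Moreover, $d(f,F)$ exceeds $\frac74a(x)$ before the opening and is at most $\frac54a(x)$ after it. So for a fixed $f$, each value $a(x)$ in this case is at most $5/7$ of the previous one. Their sum is at most $5w(f)$.

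**Other costs.** A demand point handled in step 2 pays either nothing or less than $16R$ for its connection. If $B(x,R)$ contains no facility, this is at most $16d(x,f)$. Otherwise it is at most 16 times the expected price of the search started by $x$, where the price counts as zero if no search starts. The demand points given to a search pay at most $17Rt=17c$ in total, and its openings cost at most $5c$. Writing $c_e$ for the price of $e$, we get
$$\mathbb E[\mathrm{ALG}]\le O(\operatorname{cost}(S))+O(1)\cdot\mathbb E\Big[\sum_e c_e\Big].$$

**Total price of the searches.** Every search falls in one of five cases.

1. *Not anchored.* The demand point $x_i$ starts such a search only when $R\le\mu\,d(x_i,f_i)+\operatorname{cost}(S)/n$, and its expected contribution is then $R$. The total is at most $(\mu+1)\operatorname{cost}(S)$.
2. *Anchored but not clean.* These contribute $O(w(S))$, by Lemma 3.2(d) and (1).
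3. *Clean but never completed.* Each is the last of its run. These contribute $O(w(S))$, by Lemma 3.2(c) and (1).
4. *Completed with more than $\theta t$ foreign demand points.* A foreign demand point is at distance more than $\rho$ from its reference facility. So the reference solution pays at least $\theta t\rho=\theta c/m$ for the demand points of this search. Different searches receive different demand points, so the total is at most $(m/\theta)\operatorname{cost}(S)$.
5. *Good.* The expected total price of these searches is at most $1/\pi$ times that of the successful ones. There are at most $N_c+2|S_c|$ successful searches of price $c$.

Adding the five bounds proves the lemma. ∎

## 4 Comparisons in Euclidean Space

We prove Theorem 1.1 in this section. Let $m$ be the least power of 2 that is at least $\max\{16,2\sqrt D\}$. Let $S$ be the optimal solution, and put
$$\gamma:=\frac{\varepsilon^2}{4D},\qquad\theta:=\frac{\varepsilon}{16D}.$$

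**The subroutine Locate.** If $t<D$, set $z:=y$. Otherwise allot $T:=\lfloor t/D\rfloor$ demand points to each coordinate $k$, and start with the uniform probability density on $[y_k-R,y_k+R]$. For each allotted demand point, do the following.

1. Ask whether the $k$-th coordinate of its prediction is at most the median of the current density. This question is a comparison.
2. Multiply the density by $1+\varepsilon$ on the side of the median indicated by the answer, and by $1-\varepsilon$ on the other side. The total mass remains 1.

Let $z_k$ be a uniformly random one of the $T$ medians. Return a facility nearest to $z=(z_1,\dots,z_D)$ among those of cost at most $c$.

**Lemma 4.1.** *For a good search, let $\lambda:=\max\{\operatorname{diam}(K)+\eta_\infty,\ R2^{-\gamma t}\}$. Given the history at its start, $d(z,f_e)\le4\sqrt D\,\lambda$ holds with probability at least $(\varepsilon/8)^D$.*

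*Proof.* Each coordinate of $z$ is within $2R$ of that of $f_e$. So we may assume $\lambda<R/2$. Then $\gamma t>1$, and hence $t\ge D$ and $t\le2DT$.

Fix a coordinate, and let $I$ be the closed interval of radius $\lambda$ around that coordinate of $f_e$. It lies in the initial interval, and it contains the corresponding coordinate of the prediction of every local demand point. Its mass starts at $\lambda/R\ge2^{-\gamma t}$ and never exceeds 1. So the natural logarithm of its mass increases in total by at most $\gamma t\le\varepsilon^2T/2$.

Call a step *informative* if its demand point is local and its median is outside $I$. We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. In an informative step, the conditional expected increase is
$$(\tfrac12+\varepsilon)\ln(1+\varepsilon)+(\tfrac12-\varepsilon)\ln(1-\varepsilon)\ge\varepsilon^2.$$
In any other step, the increase is at least $\ln(1-\varepsilon)\ge-3\varepsilon/2$. Let $U$ be the expected number of steps that are not informative. Then
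$$\varepsilon^2T/2\ge\varepsilon^2(T-U)-\tfrac32\varepsilon U\ge\varepsilon^2T-2\varepsilon U,$$
so $U\ge\varepsilon T/4$.

At most $\theta t\le\varepsilon T/8$ steps have a foreign demand point. Thus at least $\varepsilon T/8$ medians lie in $I$ in expectation, and $\Pr[z_k\in I]\ge\varepsilon/8$. The coordinates use independent randomness, so the lemma follows. ∎

**Proof of Theorem 1.1.** Call a good search successful if the event of Lemma 4.1 occurs. Let $\alpha:=n\eta_\infty/\mathrm{OPT}$ and $\mu:=\max\{16m,\ell(\alpha)\}$.

Let $e$ be a successful search with successor $e'$. The facility $g$ returned for $e$ is open when $e'$ starts, and $d(z,g)\le d(z,s(C'))\le d(z,y')+R'$. Since $8R'\le d(y',g)$, we get $7R'\le2d(y',z)$. Since $K'=K$, we have $d(y',f_e)\le2\rho'$ and $\operatorname{diam}(K)\le\rho'/4$. Hence
$$7R'\le4\rho'+2\sqrt D\,\rho'+8\sqrt D\,(\eta_\infty+R2^{-\gamma t}).$$
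By the choice of $m$, the first two terms sum to at most $2R'$. So at least one of the following holds:
$$\text{(i)}\quad R'\le4\sqrt D\,\eta_\infty,\qquad\qquad\text{(ii)}\quad t'\ge\varphi(t):=\frac{t\,2^{\gamma t}}{4\sqrt D}.$$

Fix a run. Its radii exceed $\operatorname{cost}(S)/n\ge\mathrm{OPT}/(2n)$, and they shrink by a factor of at least $\mu$ at every step. So (i) occurs $O(1+\log_\mu(2+\alpha))=O(\ell(\alpha))$ times.

There is a constant $t^*$, depending on $D$ and $\varepsilon$, such that $\varphi(\varphi(t))\ge2^t$ for all $t\ge t^*$. The lengths in the run pass $t^*$ after $O(1)$ steps, and a search with a successor has length at most $n$. So (ii) occurs $O(1+\log^*n)$ times.

By Lemma 3.2(c), $N_c=O(\log^*n+\ell(\alpha))\,|S_c|$. Lemma 3.3 and (1) give the ratio $O(\log^*n+\ell(\alpha))$. Corollary 3.4 gives the ratio $O(\ell(n))$ for arbitrary answers. ∎

## 5 General Metrics

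We prove Theorem 1.2(a) in this section. The reference solution is now the predicted one, so $f_i=p_i$. We take $\theta=1/2$ and $\mu=16m$.

### 5.1 Ranks and Lists

For $1\le j\le J_0:=\max\{1,\lceil\log(\beta n)\rceil\}$, let $\gamma_j:=\beta\cdot16^{-(j+3)}$. Given $m\ge16$, we define $\operatorname{rank}_j(C)$ and a list $L_j(C)\subseteq\mathcal F$ for all feasible cells $C$, in order of increasing radius.

If no feasible cell $C'$ satisfies $C'\prec C$, the rank is 0 and the list is empty. Otherwise, let $h$ be the largest value of $\operatorname{rank}_j$ among these cells. Scan those of rank $h$ in order of nondecreasing radius, and keep each one that is separated from all cells kept so far. Let $\mathcal G$ be the family that is kept.

- If $|\mathcal G|\ge M_{\gamma_j}(C)$, set $\operatorname{rank}_j(C):=h+1$ and $L_j(C):=\emptyset$.
- Otherwise, set $\operatorname{rank}_j(C):=h$ and $L_j(C):=\{s(G):G\in\mathcal G\}$.

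In all cases $|L_j(C)|<M_{\gamma_j}(C)$, and every member of $L_j(C)$ has cost $c(C)$.

**Lemma 5.1.** *If $C'\prec C$ are feasible, then $\operatorname{rank}_j(C')\le\operatorname{rank}_j(C)$. If equality holds, then $d(y',L_j(C))\le3R'$.*

*Proof.* The inequality holds by definition. Under equality, $C'$ was scanned and the second case applies. So some $G=(y_G,R_G)\in\mathcal G$, possibly $C'$ itself, has $R_G\le R'$ and is not separated from $C'$. Then $d(y',s(G))\le R'+2R_G\le3R'$. ∎

**Lemma 5.2.** *If $\operatorname{rank}_j(C)\ge(j+4)m$ for some $j$ and $C$, then $H\ge m$.*

*Proof.* We first show, by induction on the radius, that for a cell $C$ of rank $h$ there is an $(m,\gamma_j)$-tree of height $h$ rooted at $C$ or at some $C'\prec C$. This is clear for rank 0 and when the rank is inherited from a smaller cell. Otherwise, take the trees of height $h-1$ supplied by the members of $\mathcal G$. Their roots are pairwise separated and lie below $C$ in the order $\prec$. Make them the children of $C$.

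Now take an $(m,\gamma_j)$-tree of height at least $(j+4)m$. From its root $A$, descend any $j+3$ levels to a cell $A^*$. Then $t(A^*)\ge16^{j+3}t(A)$, so $M_{\gamma_j}(A^*)\ge M_\beta(A)$. Make the children of $A^*$ the children of $A$, and repeat from each of them. Each new level uses $j+4$ old levels, so we obtain an $(m,\beta)$-tree of height $m$. ∎

**Choosing $m$.** The algorithm tries $m=16,32,\dots$ and uses the first value for which
$$\operatorname{rank}_j(C)<(j+4)m\quad\text{for all }j\le J_0\text{ and all feasible }C.\tag{3}$$
By Lemma 5.2, $m\le\max\{16,2H\}$. There are at most $|\mathcal D||\mathcal F|(1+\log n)$ feasible cells, so this takes polynomial time.

### 5.2 The Subroutine Locate

A search with $t>n$ never completes, so assume that its cell $C$ is feasible. Put $u_j:=\beta t\,16^{-j}$. Then
$$|L_j(C)|<4\cdot2^{u_j/256}.$$
If $\beta t\le1$, the list $L_1(C)$ has at most four members, and Locate returns all of them.

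Otherwise, let $J$ be the largest $j\ge1$ with $u_j\ge64$, and note that $J\le J_0$. If there is no such $j$, Locate returns nothing. For $j\le J$, let
$$\Lambda_j:=\{s(C)\}\cup L_j(C)\cup\dots\cup L_J(C).$$
Let $\nu_j(f)$ be the member of $\Lambda_j$ nearest to $f$, with ties broken in a fixed way. Locate keeps a score $Z(j,g)$, initially zero, for each $j\le J$ and $g\in\Lambda_j$. It generates each of its $qt$ questions independently, as follows.

1. Choose $j\le J$ with probability $2^{-j}$. With the remaining probability, skip the question.
2. Choose a uniformly random map $\sigma:\Lambda_j\to\{-1,+1\}$.
3. Ask whether the current prediction $p$ satisfies both $p\in B(y,2\rho)$ and $\sigma(\nu_j(p))=+1$.
4. For every $g\in\Lambda_j$, add $\sigma(g)$ to $Z(j,g)$ if the answer is yes, and subtract it otherwise.

At the end, call $(j,g)$ *significant* if $Z(j,g)\ge\tau_j:=\frac12\varepsilon qt\,4^{-j}$. Locate returns the facility $g$ of one significant pair with the least $j$, if there is one.

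**Lemma 5.3.** *For a good search in which $J$ is defined, the following holds with probability at least $1/2$, given the history at its start. For every $j\le J$ with $|K|\le2^j$, Locate returns a facility $g$ such that $d(f,g)\le d(f,L_j(C))$ for some $f\in K$.*

*Proof.* A question about $p$ changes $Z(j,g)$ by an amount in $[-1,1]$. The expected change is $2\varepsilon\,2^{-j}$ if $p\in K$ and $\nu_j(p)=g$. Otherwise the true answer is independent of $\sigma(g)$, and the expected change is zero. By Hoeffding's inequality,
$$\Pr\big[\,|Z(j,g)-\mathbb EZ(j,g)|\ge\tau_j\,\big]\le2e^{-\tau_j^2/(2qt)}=2e^{-u_j/8}.$$
With $r=J-j$, we have $|\Lambda_j|\le5(r+1)e^{u_j/256}$ and $u_j\ge64\cdot16^r$. So the probability that any score deviates this much is at most
$$\sum_{r\ge0}10(r+1)\,e^{-64\cdot16^r/9}<\tfrac12.$$

Suppose that none does. Every significant pair $(j',g)$ then has a positive expected score, so $g=\nu_{j'}(f)$ for some $f\in K$.

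Now let $j\le J$ and $|K|\le2^j$. At least $t/2$ demand points are local, so at least $t/2^{j+1}$ of them share a prediction $p\in K$. The expected score of $(j,\nu_j(p))$ is then at least $\varepsilon qt\,4^{-j}=2\tau_j$, so this pair is significant. Hence Locate returns $\nu_{j'}(f)$ for some $j'\le j$ and $f\in K$. The claim follows from $L_j(C)\subseteq\Lambda_{j'}$. ∎

### 5.3 Proof of Theorem 1.2(a)

Call a good search successful if $J$ is undefined or the event of Lemma 5.3 occurs. We show that $N_c=O(m|S_c|)$ in every execution.

**Chains.** Fix $c$ and $j\ge1$, and consider the clean searches of price $c$ with $2^{j-1}\le|K|<2^j$. Their sets form a laminar family. Its maximal sets are disjoint, so there are at most $2^{1-j}|S_c|$ of them. Call the searches whose sets lie in one maximal set a *chain*.

Any two sets in a chain intersect, since otherwise their union would have at least $2^j$ elements. By Lemma 3.2(a), the cells of a chain decrease in the order $\prec$ over time, and its sets decrease under inclusion. In particular, the successor of a search is the next search in its chain. All searches in a chain except possibly the last one complete, so their cells are feasible. By Lemma 5.1, every rank is nonincreasing along these cells.

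**Counting within a chain.** Let $e$ be a successful search with successor $e'$, and suppose that $e$ is not one of the last two searches in its chain. There are three cases.

*Case 1: $\beta t\le1$.* All of $L_1(C)$ is open when $e'$ starts, so $d(y',L_1(C))\ge8R'$. By Lemma 5.1, $\operatorname{rank}_1$ drops. By (3), this happens at most $5m$ times.

*Case 2: $1<\beta t<64\cdot16^j$.* Lengths grow by a factor of at least 16 along the chain, so this happens at most $j+2$ times.

*Case 3: $\beta t\ge64\cdot16^j$.* Then $j\le J$. Take $g$ and $f$ from Lemma 5.3. Since $f\in K=K'$, we have $d(f,y')\le2\rho'$. If $\operatorname{rank}_j(C')=\operatorname{rank}_j(C)$, then Lemma 5.1 gives
$$d(y',g)\le2\rho'+d(f,L_j(C))\le4\rho'+3R'<8R'.$$
This is impossible, because $g$ is open when $e'$ starts. So $\operatorname{rank}_j$ drops. By (3), this happens at most $(j+4)m$ times.

Each chain thus contributes $O(jm)$ to $N_c$, and
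$$N_c\le\sum_{j\ge1}2^{1-j}|S_c|\cdot O(jm)=O(m|S_c|).$$
Lemma 3.3 and (1) give $\mathbb E[\mathrm{ALG}]=O(m)\operatorname{cost}(S)=O(H)\operatorname{cost}(S)$. Since $H=O(\ell(n))$, Corollary 3.4 gives the guarantee for arbitrary answers. All lists are subsets of $\mathcal F$, so Locate runs in polynomial time. ∎

## 6 Lower Bound

We use Fano's inequality in the following form (see Cover and Thomas, 2006). If $V$ is uniform on $M\ge2$ values, then any guess of $V$ computed from $Y$ is correct with probability at most $(I(V;Y)+1)/\log M$.

**Proof of Theorem 1.2(b).** Assume $m:=H\ge2$, and take an $(m,\beta)$-tree of height $m$. All its cells have the same price $c$. Walk down from the root by choosing uniformly random children. This gives cells $C_i=(y_i,R_i)$ with lengths $t_i$ and nested balls $B_i:=B(y_i,R_i)$, for $0\le i\le m$.

In phase $i=0,\dots,m-1$, issue $t_i$ demand points at $y_i$. Lengths at least double at each level, so there are at most $t_m\le n$ demand points.

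**Offline cost.** The facility $s(C_m)$ is within distance $R_i/m$ of $y_i$ for every $i<m$. Hence
$$\mathrm{OPT}\le c+\sum_{i<m}t_iR_i/m=2c.$$

**Online cost.** Let $g_i$ be the first facility opened in $B_i$ by the end of phase $i$, if there is one. Let $E_i$ be the event that $g_i$ exists and lies in $B_{i+1}$.

Condition on $C_0,\dots,C_i$ and on the coins of the algorithm. This fixes the demand points through phase $i$, and $C_{i+1}$ is still uniform among the children of $C_i$. By the end of phase $i$, the algorithm has received at most $2qt_i$ answers.

Let $h_2$ be the binary entropy function, which satisfies $h_2(p)\ge4p(1-p)$. Whatever the question is, an answer has entropy at most 1. Given the input and the earlier answers, it still has entropy $h_2(1/2-\varepsilon)\ge1-4\varepsilon^2$. By the chain rule, the answers carry at most $2qt_i\cdot4\varepsilon^2=8\beta t_i$ bits of information about $C_{i+1}$.

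The balls of the children are disjoint, so $g_i$ defines a guess of $C_{i+1}$ that is correct whenever $E_i$ occurs. Fano's inequality gives
$$\Pr[E_i]\le\frac{8\beta t_i+1}{16\beta t_i+2}=\frac12.$$

If $E_i$ fails, there are two cases.

*Case 1: $g_i$ does not exist.* The connections in phase $i$ cost at least $t_iR_i=c$.

*Case 2: $g_i\in B_i\setminus B_{i+1}$.* The algorithm has opened a facility of cost at least $c$ in this set.

The phases are disjoint, and so are the sets $B_i\setminus B_{i+1}$. Hence $\mathbb E[\mathrm{ALG}]\ge mc/2$, and some input in the support forces a ratio of $\Omega(m)$. ∎

## 7 Evaluating the Hiding Depth

We prove Corollary 1.3 in this section. By Theorem 1.2, it suffices to estimate the largest value of $H$ in each class of instances.

**Euclidean space, upper bound.** Take an $(m,\beta)$-tree of height $m$ in $\mathbb R^D$, and always descend to a child of least radius. Let $R_i$ and $t_i$ be the radii and lengths along this path. The children of the $i$-th cell give disjoint balls of radius $R_{i+1}$ inside a ball of radius $R_i/m$. Comparing volumes gives $2^{16\beta t_i}\le(R_i/(mR_{i+1}))^D$, and so
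$$t_{i+1}\ge m\,t_i\,2^{16bt_i}.$$

Put $v_i:=bt_i$, and let $k$ be the number of indices $i<m$ with $v_i<1$. If $k\ge m/2$, then $m^{k-1}\le t_{k-1}\le\min\{n,1/b\}$. This gives $m=O(\ell(\min\{n,1/b\}))$.

Each of the other $m-k$ indices satisfies $\max\{1,b\}\le v_i\le\log n$ and $v_{i+1}\ge2^{v_i}$. Hence $m-k\le(\log^*n-\log^*b)_++1$, which settles the case $k<m/2$.

**Euclidean space, lower bound.** Fix $m\ge2$. Let $t_0:=1$, and let $t_{i+1}$ be the least power of 2 that is at least $16m\,t_i\,2^{16bt_i}$. The cells at depth $i$ will have radius $R_i:=1/t_i$.

For a cell at depth $i$ with center $y$, choose a maximal subset of $B(y,R_i/(2m))$ whose pairwise distances exceed $2R_{i+1}$. Comparing volumes, its size is at least
$$\Big(\frac{R_i}{4mR_{i+1}}\Big)^D\ge2^{2+16\beta t_i}.$$
Use $\lceil2^{2+16\beta t_i}\rceil$ of these points as the centers of the children. Let $\mathcal D=\mathcal F$ be the set of all centers down to depth $m$, with unit opening costs. We obtain an $(m,\beta)$-tree of height $m$ whenever $t_m\le n$. We bound $t_m$ in two ways.

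- While $bt_i\le1$, we have $t_{i+1}\le2^{21}m\,t_i$. So $t_m\le n$ whenever $(2^{21}m)^m\le\min\{n,1/b\}$. This allows $m=\Omega(\ell(\min\{n,1/b\}))$.
- Let $z_0:=\max\{m,b,64\}$ and $z_{i+1}:=2^{2^{z_i}}$. By induction $t_i\le z_i$, because $32z^2\,2^{16z^2}\le2^{2^z}$ for $z\ge64$. So $\log^*t_m\le\log^*b+O(m)$. This allows $m=\Omega(\log^*n-\log^*b)$.

When one of these target values is below a suitable constant, the corresponding bound follows from $H\ge1$. This proves part (a).

**Metrics with at most $N$ facilities.** Fix $\beta$. Separated cells contain distinct facilities, so an internal cell of length $t$ has $2^{16\beta t}\le N$. A tree of height $m$ has an internal cell with $t\ge m^{m-1}$. Together with $H^H\le n$, this gives $H=O(\ell(\min\{n,\log N\}))$.

Conversely, use the construction above in dimension $D\ge\beta n$. If $(2^{21}m)^m\le n$, then $t_m\le(2^{21}m)^m$, and the number of centers is at most
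$$(m+1)\prod_{i<m}2^{3+16\beta t_i}=2^{O(t_m)}.$$
So we can take $m=\Omega(\ell(\min\{n,\log N\}))$ with at most $N$ facilities. This proves part (b). ∎
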